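# Optimal Recovery Thresholds for Linear Analog Secure Distributed Matrix Multiplication with Vanishing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the recovery threshold of secure distributed matrix multiplication (SDMM) over the complex numbers for linear schemes with Gaussian masks, when both the decoding error and the leakage to $X$ colluding servers must be arbitrarily small. For the outer product partition into $m$ and $n$ blocks the threshold is exactly $mn+2X$. For the inner product partition into $p$ blocks it is exactly $p+2X$. Both hold for any number of stragglers. If $X\ge1$ and $mn>1$, no exact linear scheme reaches $mn+2X$ over any field. For rateless schemes we show that security costs exactly $2X$ responses for every bilinear task. The saving is paid for in precision, and we determine the price at threshold $mn+2X$. For $X\ge1$, a fixed number of servers, leakage $\delta\le1$ and additive roundoff of relative size $u$, the optimal error has order $\min\{1,\delta^{-1/2}(u/\sqrt\delta)^{1/(mn)}\}$.

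## I. Introduction

In secure distributed matrix multiplication, a user sends coded blocks of two matrices to $N$ servers, and each server returns the product of its two shares. Any $X$ servers should learn essentially nothing about the matrices, and any $K$ responses should be enough to decode. The number $K$ is the recovery threshold. It fixes how many servers are needed and how many of them may straggle, so much of the literature aims to reduce it.

Over a finite field, the products that involve random masks must be separated from the wanted products exactly, and this separation consumes responses. Analog schemes use floating point numbers and Gaussian masks instead. They leak a small amount of information and return a slightly inaccurate result. Since the result is inexact anyway, it is natural to ask whether exact separation is still needed.

### A. Related Work

Makkonen and Hollanti [1] moved the secure MatDot and $\mathrm{GASP}_{\rm big}$ codes to the complex numbers, following work on analog Lagrange coded computing [2]. Their thresholds are $2p+2X-1$ and $2mn+2X-1$, and their experiments show an error inversely proportional to the leakage. The journal version [3] adds further schemes and explicit leakage bounds.

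Over finite fields, SDMM was introduced in [4]. The outer product partition has been studied through degree tables [5]–[7] and function tables [8]. A degree table needs at least $mn+\max\{m,n\}+2X-1$ responses [6]. For the inner product partition, $2p+2X-1$ responses suffice with stragglers [9], and $p+2X$ suffice without them [10]. More general partitions are treated in [11], [12].

The closest ideas come from approximate bilinear algorithms, which go back to Bini [13]. Jeong *et al.* [14] showed that, without security, evaluation points clustered near zero lower the MatDot threshold from $2p-1$ to the optimal value $p$. Our first construction uses their clustering. Cadambe *et al.* [15] used noise at several scales for private multiplication of two scalars. For $m=n=1$, the converse in our Theorem 3 is their signal-to-noise bound.

### B. Motivation and Contribution

The thresholds in [1] are inherited from finite fields, and the trade-off reported there concerns two particular schemes. We ask what the best linear analog scheme can do. The main idea is to let mask terms overlap the wanted products. With suitable scaling, the masks dominate everything that $X$ servers see and are still negligible in the coefficients that the user decodes.

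We prove the following for linear schemes with independent Gaussian masks.

- With vanishing error and leakage, the optimal thresholds are $mn+2X$ and $p+2X$, for any number of stragglers (Theorem 3).
- For rateless schemes, which have an unlimited supply of shares, the optimal threshold of any bilinear task is its optimal threshold without security plus $2X$ (Theorem 4).
- For fixed $N$, $X\ge1$ and additive roundoff, we find the optimal trade-off between accuracy and security at threshold $mn+2X$, up to constant factors. We also show that the inverse law observed in [1] is optimal from threshold $2mn+2X-1$ onwards (Theorem 5).

The schemes save responses rather than bits, since they need longer words. Nonlinear encoders, such as those that quantize several blocks and pack them into one word, are outside our model.

## II. Preliminaries

### A. General SDMM Model

The matrix $A\in\mathbb C^{t\times s}$ is cut into $\mu$ equal blocks $A_j$, and $B\in\mathbb C^{s\times r}$ into $\nu$ equal blocks $B_l$, so that the products $A_jB_l$ are defined. Block indices start from zero. A *task* is a nonzero subspace $\Phi\subseteq\mathbb C^{\mu\times\nu}$. The user wants
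$$C_W=\sum_{j,l}W_{jl}A_jB_l,\qquad W\in\Phi .$$

In the *outer product partition* (OPP), $\mu=m$, $\nu=n$ and $\Phi=\mathbb C^{m\times n}$. In the *inner product partition* (IPP), $\mu=\nu=p$ and $\Phi$ is spanned by the identity matrix. In the *grid partition*, $A$ has $m\times p$ blocks, $B$ has $p\times n$ blocks, and $\Phi$ describes the $mn$ blocks of $AB$.

A *linear scheme* assigns to server $i$ two fixed column vectors $F_i=(a_i,a_i')$ and $G_i=(b_i,b_i')$. Here $a_i\in\mathbb C^\mu$ and $b_i\in\mathbb C^\nu$ are the data parts. The mask parts $a_i'$ and $b_i'$ have any finite number of nonzero entries. The scheme has three phases.

- Encoding phase: The user draws masks $R_k,S_k$ with independent $\mathcal{CN}(0,1)$ entries, independently of the inputs, and sends
$$\widetilde A_i=\sum_ja_{ij}A_j+\sum_ka'_{ik}R_k,\qquad \widetilde B_i=\sum_lb_{il}B_l+\sum_kb'_{ik}S_k .$$
- Computation phase: Server $i$ returns $\widetilde A_i\widetilde B_i$.
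- Decoding phase: The user estimates $C_W$ by a linear combination of the responses. Its coefficients $\lambda_i$ depend only on $W$ and on the set of responding servers.

We allow $N=\infty$ and then call the scheme *rateless*. Vectors and coefficient matrices carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm. A subspace *$\varepsilon$-covers* $\Phi$ if every unit $W\in\Phi$ is within distance $\varepsilon$ of it.

### B. Leakage and Mutual Information

**Definition 1.** A linear scheme is *$(X,\delta)$-secure* if every vector $(v,v')$ in the span of at most $X$ of the $F_i$ satisfies $\|v\|^2\le\delta\|v'\|^2$, and the same holds for the $G_i$.

Equivalently, for each set $\mathcal X$ of at most $X$ servers there is a linear map $H$ with
$$Ha_i'=a_i\quad(i\in\mathcal X),\qquad\|H\|\le\sqrt\delta, \tag{1}$$
and likewise for $B$. We take $H$ to vanish on the orthogonal complement of these $a_i'$.

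For small $\delta$, this agrees up to a constant factor with mutual information per input entry. The argument is standard, *cf.* [3].

**Proposition 1.**

(i) Suppose that the scheme is $(X,\delta)$-secure and that the input entries have second moments at most one. Then $I(A,B;\widetilde A_{\mathcal X},\widetilde B_{\mathcal X})\le\delta(ts+sr)$ nats whenever $|\mathcal X|\le X$.

(ii) Suppose that it is not $(X,\delta)$-secure and that the input entries are independent $\mathcal{CN}(0,1)$. Then some $X$ servers learn more than $\frac{ts}\mu\log(1+\delta)$ nats about $A$, or more than $\frac{sr}\nu\log(1+\delta)$ nats about $B$.

*Proof.* By (1), $\widetilde A_{\mathcal X}$ is a function of the matrices $R_k+\sum_jH_{jk}A_j$. Given the inputs, their divergence from the standard Gaussian distribution is at most $\delta\|A\|^2$. The same holds for $B$, and mutual information is at most the expected total divergence. This gives (i). For (ii), a vector that violates Definition 1 gives a Gaussian channel with signal-to-noise ratio above $\delta$ at every position of a block. ∎

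### C. Numerical Error

The error of a floating point product is proportional to the size of the factors. We model this by adding a matrix $Z_i$ to response $i$, with
$$\mathbb E\|Z_i\|^2=u^2\,\mathbb E\|\widetilde A_i\widetilde B_i\|^2 .$$
The $Z_i$ have mean zero and are uncorrelated with each other and with the block products. Exact arithmetic is the case $u=0$.

We measure accuracy on inputs with independent $\mathcal{CN}(0,1)$ entries. The products $A_jB_l$, $A_jS_k$, $R_kB_l$ and $R_kS_{k'}$ are then uncorrelated and have equal mean square norms. Hence, for a unit $W$, the relative mean square error is
$$e(W,\lambda)^2=\Big\|\sum_i\lambda_iF_iG_i^T-W\oplus0\Big\|^2+u^2\sum_i|\lambda_i|^2\|F_i\|^2\|G_i\|^2 . \tag{2}$$
Here $W\oplus0$ is $W$ padded with zeros in the mask rows and columns.

**Definition 2.** A scheme has *error at most $\varepsilon$ at threshold $K\le N$* if, for every set of $K$ servers and every unit $W\in\Phi$, some $\lambda$ supported on that set has $e(W,\lambda)\le\varepsilon$. The threshold $K$ is *achievable* if, for $u=0$ and all $\varepsilon,\delta>0$, there is an $(X,\delta)$-secure scheme with this property.

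For finite $N$, it is equivalent to require this for some $u>0$ depending on $\varepsilon$ and $\delta$. The choice $\lambda=0$ always gives error one.

### D. Overlapping Masks and Data

**Example 1.** Take the OPP with $m=2$, $n=1$ and $X=1$. For $\sigma\ge1\ge\theta>0$, evaluate
$$f(z)=\sigma R+A_0z+\theta A_1z^2,\qquad g(z)=\sigma S+Bz$$
at roots of unity. This scheme is $(1,2/\sigma^2)$-secure, and four responses determine
$$f(z)g(z)=\sigma^2RS+\sigma(RB+A_0S)z+(A_0B+\sigma\theta A_1S)z^2+\theta A_1Bz^3 .$$
The last coefficient gives $A_1B$. The one before it gives $A_0B$ with relative error $\sigma\theta$. Taking first $\sigma$ large and then $\theta$ small shows that four responses are achievable. An exact scheme needs five, by Remark 3 below. The price is that roundoff is divided by $\theta$.

## III. Scheme Constructions

We give two constructions. The first applies to every task. The second is specific to the OPP and controls the effect of roundoff.

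### A. Secure Code for an Arbitrary Task

**Definition 3.** The *jet length* $c(\Phi)$ is the least $c$ with the following property. For every $\varepsilon>0$ there are polynomial maps $a:\mathbb C\to\mathbb C^\mu$ and $b:\mathbb C\to\mathbb C^\nu$ such that the coefficients of $1,x,\dots,x^{c-1}$ in $a(x)b(x)^T$ span a space that $\varepsilon$-covers $\Phi$.

In the language of algebraic complexity, the task is a degeneration of multiplication in $\mathbb C[x]/(x^c)$.

For the grid partition, use the entangled polynomial code [16]. It gives the block $A_{jk}$ the exponent $k+pj$, and the block $B_{kl}$ the exponent $p-1-k+pml$. Block $(j,l)$ of $AB$ is then the coefficient of $x^{p-1+pj+pml}$, so $c(\Phi)\le mpn$. In particular, $c(\Phi)\le mn$ for the OPP, $c(\Phi)\le p$ for the IPP, and $c(\Phi)\le\mu\nu$ for every task.

Fix $\varepsilon>0$ and take $a,b$ as in Definition 3. Choose $\eta,\rho\in(0,1]$ and define
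$$f(x)=\eta\sum_{k=0}^{X-1}R_kx^k+x^X\sum_j[a(x)]_jA_j,\qquad g(x)=\eta\sum_{k=0}^{X-1}S_kx^k+x^X\sum_l[b(x)]_lB_l . \tag{3}$$
Server $i$ receives $f(x_i)$ and $g(x_i)$, where the $x_i$ are distinct and $|x_i|\le\rho$. There may be infinitely many such points.

The user interpolates a polynomial of degree less than $K=c(\Phi)+2X$ through $K$ responses, and decodes from its coefficients of degrees $2X,\dots,K-1$.

### B. Layered GASP Code

Consider the OPP with $X\ge1$ and finite $N$. Let $q\le mn$ be a positive divisor or multiple of $m$, and set
$$\beta=\min\{q,m\},\qquad\alpha=q+1-\beta,\qquad L=\lceil mn/q\rceil .$$
For $\sigma\ge1\ge\theta>0$, define
$$\begin{aligned}
f(z)&=\sigma\sum_{k=0}^{X-1}R_kz^{-k}+\sum_{j=0}^{m-1}\theta^{\lfloor j/q\rfloor}A_jz^{\alpha+j},\\
g(z)&=\sigma\sum_{k=0}^{X-1}S_kz^{-k}+\sum_{l=0}^{n-1}\theta^{\lfloor ml/q\rfloor}B_lz^{\beta+ml}.
\end{aligned}\tag{4}$$
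The evaluation points are the $N$th roots of unity. The exponents of $fg$ lie between $-(2X-2)$ and $mn+q$. Hence any
$$K=mn+2X+q-1$$
responses determine $fg$.

The assumption on $q$ gives
$$\lfloor j/q\rfloor+\lfloor ml/q\rfloor=\lfloor(j+ml)/q\rfloor,\qquad\lfloor(ml+\beta-1)/q\rfloor=\lfloor ml/q\rfloor . \tag{5}$$
Writing $d=j+ml$, the product $A_jB_l$ therefore occurs at $z^{q+1+d}$ with weight $\theta^{\lfloor d/q\rfloor}$. The user divides that coefficient by this weight. The wanted products lie in $L$ layers of different magnitude.

For $q=mn$ there is one layer, and (4) is the analog GASP code of [1] with the exponents reversed. For $q=1$ the threshold is $mn+2X$.

### C. Analysis of Security

We use an elementary fact about division. Let $P$ be a polynomial with bounded degree and bounded coefficients, which may be vectors or matrices. The coefficients of its remainder modulo $\prod_{i=1}^k(x-x_i)$ are polynomials in $x_1,\dots,x_k$. When all the $x_i$ vanish, this remainder is $P\bmod x^k$. Therefore,
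$$P\bmod\prod_{i=1}^k(x-x_i)=(P\bmod x^k)+O(\rho) \tag{6}$$
coefficientwise, uniformly over all $|x_i|\le\rho\le1$. The spacing of the points plays no role.

Consider (3) and a set $\mathcal X$ of $X$ servers. Apply (6) to $P=x^Xa(x)$ with $k=X$. This gives vectors $v_0,\dots,v_{X-1}$ of norm $O(\rho)$ such that
$$a_i=x_i^Xa(x_i)=\sum_{k<X}v_kx_i^k\qquad(i\in\mathcal X).$$
Since $a_i'=\eta(1,x_i,\dots,x_i^{X-1})$, the matrix $H$ with columns $v_k/\eta$ maps $a_i'$ to $a_i$. The same argument applies to $B$. Thus (3) is $(X,\delta)$-secure with
$$\delta=O(\rho^2/\eta^2), \tag{7}$$
where the constant depends only on $a$, $b$ and $X$.

In (4), the mask parts of any $X$ servers form $\sigma$ times an invertible Vandermonde matrix. The data parts have entries of modulus at most one. There are finitely many colluding sets, so there is a constant $C_0\ge1$, depending only on $N$, such that (4) is $(X,\delta)$-secure for
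$$\sigma=C_0/\sqrt\delta . \tag{8}$$

### D. Analysis of Numerical Accuracy

Let $F(x)$ and $G(x)$ be the coefficient vectors of the encodings (3), so that $F_i=F(x_i)$ and $G_i=G(x_i)$. Coefficientwise,
$$F(x)G(x)^T=x^{2X}a(x)b(x)^T\oplus0+O(\eta).$$
The interpolant of $FG^T$ at $K$ points is its remainder modulo their vanishing polynomial. Its coefficients are linear combinations of the corresponding matrices $F_iG_i^T$.

By (6), for $0\le k<c(\Phi)$, the coefficient of degree $2X+k$ in the interpolant is within $O(\eta+\rho)$ of the padded coefficient of degree $k$ in $ab^T$. Every unit $W\in\Phi$ is within $\varepsilon$ of a combination of the latter coefficients, with weights bounded in terms of $a$ and $b$. For $u=0$, the error is therefore at most $\varepsilon+O(\eta+\rho)$.

Now take $\rho=\eta^2$ and let $\eta\to0$. The leakage (7) vanishes as well, and $\varepsilon$ was arbitrary. This proves the following theorem.

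**Theorem 1.** For every task $\Phi$ and every $X\ge0$, the threshold $c(\Phi)+2X$ is achievable whenever $c(\Phi)+2X\le N\le\infty$.

Next we list the mask terms in the coefficient of $z^{q+1+d}$ for the code (4), where $0\le d<mn$.

- The terms $R_kS_{k'}$ have nonpositive exponents and do not occur.
- If $R_kB_l$ occurs, then $ml+\beta-1\ge d+q$. By (5), $\lfloor ml/q\rfloor\ge\lfloor d/q\rfloor+1$.
- If $A_jS_k$ occurs, then $j\ge d+\beta$. As $j<m$, this forces $\beta=q$. Hence $\lfloor j/q\rfloor\ge\lfloor d/q\rfloor+1$.

After division by $\theta^{\lfloor d/q\rfloor}$, each of these at most $2X$ terms has weight at most $\sigma\theta$. The decoding coefficients are $O(\theta^{1-L})$, and $\|F_i\|\|G_i\|=O(\sigma^2)$. By (2) and linearity, the error for every unit $W$ is
$$O(\sigma\theta+u\sigma^2\theta^{1-L}),$$
with constants depending only on $N$.

Choose $\sigma$ by (8). If $u\sigma\le1$, take $\theta=(u\sigma)^{1/L}$, which balances the two terms. Otherwise take $\lambda=0$. With the notation
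$$\varepsilon_L(u,\delta)=\min\Big\{1,\ \frac1{\sqrt\delta}\Big(\frac u{\sqrt\delta}\Big)^{1/L}\Big\},$$
we have shown the following.

**Theorem 2.** Consider the OPP with $X\ge1$. Let $q\le mn$ be a positive divisor or multiple of $m$, and let $mn+2X+q-1\le N<\infty$. For all $u>0$ and $0<\delta\le1$, there is an $(X,\delta)$-secure scheme with error $O(\varepsilon_{\lceil mn/q\rceil}(u,\delta))$ at threshold $mn+2X+q-1$. The constant depends only on $N$.

One layer gives the law $u/\delta$ seen in [1]. For even $n$, two layers already lower the threshold to $\frac32mn+2X-1$.

## IV. Optimality of the Schemes

### A. Removing Colluding Servers

All our lower bounds begin with a quantitative form of code shortening.

**Proposition 2.** Take an $(X,\delta)$-secure scheme, an integer $0\le k\le X$, and disjoint sets $\mathcal X_1,\mathcal X_2$ of at most $k$ servers each. There is an $(X-k,\delta)$-secure scheme on the other servers whose error, for every $W$ and the restriction of every $\lambda$, is at most $(1+\delta)e(W,\lambda)$.

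*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $\{a_i':i\in\mathcal X_1\}$, and let $H$ be given by (1) for $\mathcal X_1$. Define
$$\pi_A(v,v')=(v-H\Pi v',\ v'-\Pi v').$$
This map fixes every $(v,0)$ and annihilates $F_i$ for $i\in\mathcal X_1$. By the Cauchy–Schwarz inequality,
$$\|v-H\Pi v'\|^2\le(1+\delta)(\|v\|^2+\|\Pi v'\|^2),$$
so $\|\pi_A\|\le\sqrt{1+\delta}$. Define $\pi_B$ in the same way from the $G_i$ with $i\in\mathcal X_2$. The new scheme uses $\pi_AF_i$ and $\pi_BG_i$.

The vector $(H\Pi v',\Pi v')$ lies in the span of $\{F_i:i\in\mathcal X_1\}$. Hence a combination of $X-k$ new vectors is a combination of at most $X$ old ones. The same holds for $B$, which proves security.

For the error, we have
$$\sum_i\lambda_i(\pi_AF_i)(\pi_BG_i)^T-W\oplus0=\pi_A\Big(\sum_i\lambda_iF_iG_i^T-W\oplus0\Big)\pi_B^T .$$
The terms with $i\in\mathcal X_1\cup\mathcal X_2$ vanish on the left. Both terms of (2) grow by a factor of at most $(1+\delta)^2$. ∎

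Suppose a scheme has error at most $\varepsilon$ at threshold $K$. Apply Proposition 2 with $k=X$, removing $\min\{K,2X\}$ of $K$ responding servers. Then keep only the data rows and columns. It follows that
$$\Phi\text{ is }(1+\delta)\varepsilon\text{-covered by the span of }\max\{K-2X,0\}\text{ matrices of rank at most one.} \tag{9}$$

### B. Outer and Inner Product Partitions

For the OPP with $K<mn+2X$, the span in (9) is a proper subspace of $\Phi$. Some unit $W$ is orthogonal to it, so $(1+\delta)\varepsilon\ge1$.

For the IPP with $K<p+2X$, every matrix in the span is singular. Its distance from $I_p/\sqrt p$ is therefore at least $1/\sqrt p$. Together with Theorem 1, this gives the exact thresholds.

**Theorem 3.** Let $X\ge0$ and $N\le\infty$. For linear schemes, a threshold $K\le N$ is achievable

- for the OPP if and only if $K\ge mn+2X$, and
- for the IPP if and only if $K\ge p+2X$.

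Below these thresholds, every $(X,\delta)$-secure linear scheme has error at least $1/(1+\delta)$ and $1/((1+\delta)\sqrt p)$, respectively, even in exact arithmetic.

**Remark 1.** If the inner dimension $s'$ of the blocks is large, nonlinear decoders that see only the responses do essentially no better. Take $u=0$. After a unitary change of the masks, $K$ servers involve at most $K$ masks on each side.

Stack the blocks of $A$ and their masks vertically into $Y$. Place the blocks of $B$ and their masks side by side in $V$. The responses and $C_W$ are linear combinations of the blocks of $YV$.

Let $\kappa$ be the least eigenvalue of $V^*V$. Given $V$, the matrix $YV$ is distributed as a matrix with independent $\mathcal{CN}(0,\kappa)$ entries plus an independent Gaussian matrix. If $V$ and the second summand are revealed, the best estimator is linear. Thus every decoder has relative mean square error at least $(\mathbb E\kappa/s')\min_\lambda e(W,\lambda)^2$. By the law of large numbers, $\mathbb E\kappa/s'\to1$ as $s'\to\infty$ with the other parameters fixed.

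### C. Rateless Schemes for Arbitrary Tasks

We now show that every rateless scheme can be matched by one of the form (3). Suppose that $K$ is achievable for $N=\infty$. By (9), $k_0=K-2X$ is positive.

Fix $0<\varepsilon<1$ and take an $(X,1)$-secure scheme with error at most $\varepsilon/2$. Remove $2X$ fixed servers by Proposition 2. This leaves an infinite sequence $M_i=a_ib_i^T$ such that the span of any $k_0$ of its terms $\varepsilon$-covers $\Phi$. We turn this sequence into a curve in three steps.

*Step 1: A limiting flag.* We choose orthonormal matrices $U_1,U_2,\dots$ one at a time. Given $U_1,\dots,U_k$, project the $M_i$ onto their orthogonal complement.

If infinitely many projections vanish, pass to those terms and stop. Otherwise, pass to a subsequence along which the normalized projections converge, and call the limit $U_{k+1}$.

The process stops with $U_1,\dots,U_h$, and all remaining $M_i$ lie in their span. We have $h\ge1$ because $\varepsilon<1$. Let $\varphi_k(M)$ be the coordinate of $M$ along $U_k$. By construction, $\varphi_k(M_i)\ne0$ for $k\le h$ and large $i$, and
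$$\varphi_{k+1}(M_i)/\varphi_k(M_i)\to0\qquad(1\le k<h). \tag{10}$$

*Step 2: The flag covers the task.* Put $k_1=\min\{h,k_0\}$. We claim that the span of $U_1,\dots,U_{k_1}$ $\varepsilon$-covers $\Phi$. This is clear if $h\le k_0$.

If $h>k_0$, we show by induction on $k\le k_0$ that every linearly independent list
$$U_1,\dots,U_k,\ M_{i_{k+1}},\dots,M_{i_{k_0}}$$
spans an $\varepsilon$-cover of $\Phi$. The case $k=0$ is our assumption.

Given an independent list for $k+1$, replace $U_{k+1}$ by the normalized projection of $M_i$ orthogonal to $U_1,\dots,U_k$. For large $i$ the new list is independent. It has the same span as the list with $M_i$ in that position, so the induction hypothesis applies. As $i\to\infty$, these spans converge to the span of the given list, which is therefore also an $\varepsilon$-cover. The case $k=k_0$ is the claim.

*Step 3: A curve with this flag.* We use the curve selection lemma [17, Lemma 3.1]. Let a subset of a real Euclidean space be defined by finitely many polynomial equations and strict inequalities. The lemma states that every point in its closure is the starting point of a real analytic arc that lies in the set for all small positive parameter values.

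Consider the set of $(\tau,a,b)\in\mathbb R\times\mathbb C^\mu\times\mathbb C^\nu$ such that $\tau>0$, $\|a\|=\|b\|=1$, the matrix $M=ab^T$ lies in the span of $U_1,\dots,U_h$, and
$$|\varphi_h(M)|^2>0,\qquad|\varphi_{k+1}(M)|^2<\tau^2|\varphi_k(M)|^2\quad(1\le k<h).$$
By (10) and compactness of the unit spheres, its closure contains a point with $\tau=0$. The lemma gives convergent power series $a(x)$ and $b(x)$ such that $M(x)=a(x)b(x)^T$ has coordinates
$$\varphi_k(M(x))=\gamma_kx^{n_k}(1+O(x)),\qquad\gamma_k\ne0,\quad n_1<\dots<n_h .$$

For small $x>0$, the derivatives $M^{(j)}(x)$ with $0\le j<k_1$ have the same span as the matrices $(x\frac d{dx})^jM(x)$ with $0\le j<k_1$. The coordinates of the latter form the $k_1\times h$ matrix
$$J=\big((n_k^j+O(x))\,\gamma_kx^{n_k}\big)_{j,k}.$$
Write $J=(J_1\ J_2)$ with $J_1$ square. The Vandermonde matrix on $n_1,\dots,n_{k_1}$ is invertible. Hence $J_1$ is invertible for small $x>0$, and the entries of $J_1^{-1}J_2$ are $O(x^{n_{k'}-n_k})$ with $k\le k_1<k'$. These tend to zero.

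The span of the derivatives therefore converges to the span of $U_1,\dots,U_{k_1}$. At some point $x_0>0$ it $2\varepsilon$-covers $\Phi$. The Taylor polynomials of $a(x_0+x)$ and $b(x_0+x)$ of degree less than $k_0$ then satisfy Definition 3 with $c=k_0$ and accuracy $2\varepsilon$.

Since $\varepsilon$ was arbitrary, $c(\Phi)\le K-2X$. Combining this with Theorem 1 gives the following.

**Theorem 4.** For every task $\Phi$ and every $X\ge0$, the least threshold achievable by rateless linear schemes is $c(\Phi)+2X$. It exceeds the least threshold of rateless linear schemes without security by exactly $2X$.

**Remark 2.** For finite $N$, (9) shows that an achievable threshold is at least the border rank of the task plus $2X$. We do not know whether Theorem 4 holds for every task at all sufficiently large finite $N$. We also do not determine $c(\Phi)$ for the general grid partition.

### D. Optimal Trade-off Between Accuracy and Security

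Consider the OPP with $X\ge1$ and finite $N$. Let $u>0$ and $0<\delta\le1$. Take any $(X,\delta)$-secure scheme with error at most $\varepsilon$ at threshold $K=mn+2X+q-1$, where $q\ge1$ is arbitrary. Let $D$ be the largest integer with
$$\binom{D+q}q\le mn+q . \tag{11}$$
Then $1\le D\le mn$. All constants below depend only on $N$, and we assume that $\varepsilon$ is smaller than a suitable such constant.

The idea is to express the data coefficients of the servers, to high order, as polynomials in only $q$ small parameters. Some combination of their products must then be very small, and decoding it amplifies roundoff.

*Step 1: Reduction to one mask.* Apply Proposition 2 with $k=X-1$ inside a set of $K$ servers. This leaves $mn+q+1$ servers, which form a $(1,\delta)$-secure scheme with error at most $2\varepsilon$. Discard the servers with $F_i=0$ or $G_i=0$. By security, the others have nonzero mask parts.

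There is a linear functional $\ell$ of norm one with $|\ell(a_i')|\ge\|a_i'\|/(2N)$ for all $i$. Indeed, the $a_i'$ span at most $N$ dimensions, so a uniformly random unit functional on their span fails for a given $i$ with probability at most $1/(4N)$.

Replace $a_i'$ by the scalar $\ell(a_i')$. This applies a contraction that fixes the data parts, so it does not increase (2). Then divide $F_i$ by $\ell(a_i')$ and absorb this factor into $\lambda_i$. After doing the same for $B$, we have
$$F_i=(a_i,1),\qquad G_i=(b_i,1),\qquad\|a_i\|,\|b_i\|=O(\sqrt\delta).$$

Let $\mathbf a_j=(a_{ij})_i$, $\mathbf b_l=(b_{il})_i$ and the all-ones vector $\mathbf 1$ be indexed by the remaining servers. We multiply such vectors coordinatewise. Let $E_{jl}$ be the standard basis of $\mathbb C^{m\times n}$, and define a linear map $Q$ by $QE_{jl}=\mathbf a_j\mathbf b_l$.

The decoders $\lambda^{jl}$ of the $E_{jl}$ define a linear map $\Lambda$ by $(\Lambda\mathbf v)_{jl}=\sum_i\lambda_i^{jl}v_i$. By (2), $\Lambda Q=I+O(\varepsilon)$. Replacing $\Lambda$ by $(\Lambda Q)^{-1}\Lambda$ and using (2) again gives
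$$\Lambda Q=I,\qquad\Lambda\mathbf 1,\ \Lambda\mathbf a_j,\ \Lambda\mathbf b_l=O(\varepsilon),\qquad\|\Lambda\|=O(\varepsilon/u). \tag{12}$$
The kernel of $\Lambda$ has dimension at most $q+1$. It contains $\mathbf v-Q\Lambda\mathbf v$ for every $\mathbf v$.

*Step 2: Local parameters.* Put $\theta=\varepsilon\sqrt\delta$. The kernel contains
$$\mathbf z_0=\mathbf 1-Q\Lambda\mathbf 1=\mathbf 1+O(\varepsilon\delta).$$
Complete $\mathbf z_0$ to an orthogonal basis of the kernel by vectors $\mathbf z_1,\dots,\mathbf z_q$ of norm $\theta$. If the kernel is smaller, pad this list with zero vectors.

Let $\mathbf y_1,\dots,\mathbf y_{m+n}$ be the vectors $\varepsilon\mathbf a_j$ and $\varepsilon\mathbf b_l$. They are $O(\theta)$, and $\Lambda\mathbf y_h=O(\varepsilon^2)$. Each $\varepsilon^2\mathbf a_j\mathbf b_l$ is a product of two of them. Hence $Q\Lambda\mathbf y_h$ and $\varepsilon Q\Lambda\mathbf 1$ are quadratic forms in $\mathbf y$ with bounded coefficients.

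The kernel vector $\mathbf y_h-Q\Lambda\mathbf y_h$ is $O(\theta)$. It therefore equals $\gamma_h\mathbf z_0+\sum_{k\ge1}\gamma_{hk}\mathbf z_k$, with $\gamma_h=O(\theta)$ and $\gamma_{hk}=O(1)$. Rearranging,
$$\mathbf y_h=\mathbf x_h+T_h(\mathbf y),\qquad\mathbf x_h=\gamma_h\mathbf 1+\sum_{k=1}^q\gamma_{hk}\mathbf z_k=O(\theta), \tag{13}$$
where $T_h(\mathbf y)=Q\Lambda\mathbf y_h-\gamma_hQ\Lambda\mathbf 1$. This is a quadratic form with bounded coefficients, because $\gamma_h/\varepsilon=O(\sqrt\delta)$.

*Step 3: A small combination.* Start from the quadratic monomial $\varepsilon^2\mathbf a_j\mathbf b_l$. Whenever a monomial of total degree at most $D$ in $\mathbf x,\mathbf y$ has a factor $\mathbf y_h$, substitute (13) for that factor. This produces one monomial of the same degree with fewer $\mathbf y$ factors, together with monomials of higher degree.

The process ends after a bounded number of steps, with
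$$\varepsilon^2\mathbf a_j\mathbf b_l=P_{jl}(\mathbf x)+O(\theta^{D+1}).$$
The polynomial $P_{jl}$ has bounded coefficients and only terms of degrees $2,\dots,D$. It is zero if $D=1$.

By (13), we may regard $P_{jl}(\mathbf x)$ as a formal polynomial of degree at most $D$ in $\mathbf z_1,\dots,\mathbf z_q$. Its constant term is $O(\theta^2)$.

There are $\binom{D+q}q-q-1$ monomials of degrees $2,\dots,D$ in $q$ variables. By (11), this is less than $mn$. Hence there is a unit $W$ for which all these monomials cancel in $\sum W_{jl}P_{jl}$. Thus,
$$\varepsilon^2QW=w_0\mathbf 1+\sum_{k=1}^qw_k\mathbf z_k+O(\theta^{D+1}),\qquad w_0=O(\theta^2).$$

Apply $\Lambda$, which annihilates the $\mathbf z_k$. By (12),
$$\varepsilon^2\le O(\varepsilon\theta^2)+O(\varepsilon\theta^{D+1}/u).$$
The first term on the right is $O(\varepsilon^3)$ and can be absorbed on the left. We obtain
$$u=O(\theta^{D+1}/\varepsilon)=O\big(\varepsilon^D\delta^{(D+1)/2}\big).$$
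Therefore $\varepsilon=\Omega(\varepsilon_D(u,\delta))$. This also holds when $\varepsilon$ exceeds our small constant, since $\varepsilon_D\le1$.

For $q=1$, (11) gives $D=mn$. For $q\ge mn$, it gives $D=1$. These values match Theorem 2 with $q=1$ and $q=mn$, and we arrive at the final result.

**Theorem 5.** Consider the OPP with $X\ge1$ and $K=mn+2X+q-1\le N<\infty$, where $q\ge1$. Let $u>0$ and $0<\delta\le1$. In the roundoff model (2), every $(X,\delta)$-secure linear scheme has error $\Omega(\varepsilon_D(u,\delta))$ at threshold $K$, where $D$ is given by (11). In particular, the optimal error is
$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt\delta}\Big(\frac u{\sqrt\delta}\Big)^{1/(mn)}\Big\}\Big)\qquad\text{if }K=mn+2X,$$
and
$$\Theta\big(\min\{1,\ u/\delta\}\big)\qquad\text{if }K\ge2mn+2X-1 .$$
The constants depend only on $N$.

At the optimal threshold, a small error $\varepsilon$ thus requires
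$$\log_2\frac1u=mn\log_2\frac1\varepsilon+\frac{mn+1}2\log_2\frac1\delta+O(1)$$
bits of precision, and this many suffice.

**Remark 3.** The same reduction separates analog schemes from exact ones. Take an exact, perfectly secure linear OPP scheme over any field, with $X\ge1$. Perfect security means that the maps $H$ in (1) exist, with no condition on their norm. Proposition 2 then works with any linear projection $\Pi$. After extending the field, Step 1 works with any functional that is nonzero on all the mask parts.

Now $\mathbf 1$ and all the $\mathbf a_j,\mathbf b_l$ lie in $\ker\Lambda$. The vectors $\mathbf 1,\mathbf b_0,\dots,\mathbf b_{n-1}$ are independent, as one sees by multiplying a relation by $\mathbf a_0$ and applying $\Lambda$. Hence $K-2X+2\ge mn+n+1$. By symmetry,
$$K\ge mn+\max\{m,n\}+2X-1,$$
which is the bound known for degree tables [6]. It exceeds $mn+2X$ whenever $mn>1$.

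**Remark 4.** For $1<q<mn$, Theorems 2 and 5 do not match in general, and the layered code is not always optimal. For $X=1$, evaluate
$$f=\sigma R+x\sum_j(\theta y)^jA_j,\qquad g=\sigma S+y\sum_l(\theta x)^lB_l$$
at fixed generic points $(x_i,y_i)$. The product involves only $1$, $x$, $y$ and the $mn$ monomials $x^{l+1}y^{j+1}$. Each overlapping mask term has relative weight $\sigma\theta$, and the smallest data weight is $\theta^{m+n-2}$.

The calculation in Section III-D then gives error $O(\varepsilon_{m+n-1}(u,\delta))$ at threshold $mn+3$. For $m=n$, one extra response thus reduces the number of layers from $n^2$ to $2n-1$, while (11) gives $D\sim\sqrt2\,n$. The exact trade-off at intermediate thresholds remains open.

## References

[1] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication over complex numbers," in *Proc. IEEE ISIT*, 2022, arXiv:2202.03352.

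[2] M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, "Analog Lagrange coded computing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, pp. 283–295, 2021.

[3] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 72, no. 7, pp. 4751–4765, 2026.

[4] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," in *Proc. IEEE GLOBECOM*, 2018.

[5] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, no. 7, pp. 4038–4050, 2020.

[6] R. G. L. D'Oliveira, S. El Rouayheb, D. Heinlein, and D. Karpuk, "Degree tables for secure distributed matrix multiplication," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, pp. 907–918, 2021.

[7] J. Byrne, R. G. L. D'Oliveira, and M. Tait, "Improved degree tables for secure distributed matrix multiplication," arXiv:2609.06789, 2026.

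[8] R. G. L. D'Oliveira, G. Gaggero, A. Jaramillo Gil, H. H. López, C. Martínez-Reyes, and D. Vaghasiya, "Function tables for secure distributed matrix multiplication," arXiv:2609.08154, 2026.

[9] M. Aliasgari, O. Simeone, and J. Kliewer, "Private and secure distributed matrix multiplication with flexible communication load," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 2722–2734, 2020.

[10] N. Mital, C. Ling, and D. Gündüz, "Secure distributed matrix computation with discrete Fourier transform," arXiv:2007.03972, 2020.

[11] Q. Yu and A. S. Avestimehr, "Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the 'cubic' barrier," in *Proc. IEEE ISIT*, 2020.

[12] C. Hofmeister, R. Tajeddine, A. Wachter-Zeh, and R. Bitar, "On the extension of private distributed matrix multiplication schemes to the grid partition," arXiv:2601.17834, 2026.

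[13] D. Bini, "Relations between exact and approximate bilinear algorithms. Applications," *Calcolo*, vol. 17, pp. 87–97, 1980.

[14] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. P. Calmon, "ε-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[15] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105, 2023.

[16] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1920–1933, 2020.

[17] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.
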